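\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, times}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\cA{{\mathcal A}}
\def\cE{{\mathcal E}}
\def\cG{{\mathcal G}}
\def\cR{{\mathcal R}}
\def\cV{{\mathcal V}}
\def\fa{{\mathfrak a}}
\def\pin{{\mathsf k}}
\def\t{{\mathsf T}}
\def\dist{\mathrm{dist}}
\def\tout{\tau_{\mathrm{out}}}
\def\toff{\tau_{\mathrm{off}}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}

\title{Stronger electrical coupling can shorten synchronous spiking\\ under additive gating noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
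Gap junctions protect excitable cells from noise, and the protection is commonly expected to improve as the coupling grows and the effective resistance of the network falls. We show that the lifetime of synchronous spiking can obey the opposite rule. We study $n$ conductance-based cells coupled through the voltage with strength $g$. Each cell has a potassium gate that is forced by additive white noise of intensity $\sigma$ and enters the current through its fourth power. We assume that $\sigma$ is small and that $g$ times the algebraic connectivity is large, with thresholds independent of the network.

Under these assumptions, we bound the mean lifetime $\E\tau$ of synchronous spiking from both sides on every connected weighted graph. Up to constants, $\sigma^2\ln\E\tau$ is the geometric mean of $n$ and the number of cells that must be grounded to clamp the network, the two bounds using clamping rates that differ by a constant factor. On vertex-transitive graphs and on expanders of bounded degree, this gives $\sigma^2\ln\E\tau\asymp\sqrt{n+\cR/g}$, where $\cR$ is the total effective resistance. Thus, strengthening the junctions of such an expander, or turning one of its cells into a hub, lowers the exponent from order $n$ to order $\sqrt n$. The effect relies on large excursions of individual gates, and we determine how it is cut off when the conductance saturates. In contrast, if calcium is frozen and the cell can rest without the noisy current, the exponent of the silent state is at least of order $n$.
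\end{abstract}

\section{Introduction}\label{intro}

Excitable cells are noisy, yet the tissues that they form often keep a steady rhythm. Electrical coupling is one reason. A fluctuating current in one cell is shared with its neighbors, and independent fluctuations largely cancel. This idea was used in \cite{SRK88, SR91} to account for regular bursting in pancreatic islets. Under the name of denoising, it was made quantitative in \cite{M09, TSP10}.

Medvedev and Zhuravytska \cite{MZ} described two ways in which denoising changes the firing pattern of square wave bursters. In their Scenario~A, coupling prolongs the silent phase. For the normal form near a saddle-node bifurcation, they showed that strong coupling of $n$ cells multiplies the exponent of the exit time by $n$ (see also \cite{MZ2}). In Scenario~B, the noise-free cell spikes periodically, noise occasionally interrupts the spiking \cite{HM}, and coupling makes the interruptions rare. This scenario was studied numerically and was expected to be analogous to the first. From variance estimates, they concluded that networks with large algebraic connectivity $\fa$ or small total effective resistance $\cR$ are the better denoisers.

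In this paper, we ask whether a network can be \emph{too well connected}. Once the cells are synchronized, does further coupling make their spiking last longer? There is a reason for doubt. A junction that drains a fluctuation out of a cell also lets that cell drain the network. If the potassium channels of one cell open wide, the cell becomes a leak to ground for all the others, and only the resistance of the junctions limits the current through it.

We answer this question for a class of models that includes the three-variable network of \cite{MZ}, after a cutoff outside the physiological range. Let $\pin(\lambda)$ be the least number of vertices that must be grounded to raise the lowest eigenvalue of the graph Laplacian to $\lambda$. Suppose that $g\fa$ is above, and the noise intensity $\sigma$ is below, certain constants that do not depend on the network. For the usual quartic potassium conductance, we prove that the lifetime $\tau$ of synchronous spiking satisfies
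\be\label{intro-1}
c\sqrt{n\,\pin(c/g)}\;\le\;\sigma^2\ln\E\tau\;\le\; C\sqrt{n\,\pin(C/g)}
\ee
on every connected graph. On vertex-transitive graphs and on expanders of bounded degree, this becomes
\be\label{intro-2}
\sigma^2\ln\E\tau\asymp\sqrt{n+\cR/g}.
\ee
Here and below, $\asymp$ means that the ratio of the two sides lies between positive constants. Large networks are therefore denoised. However, the bounds in (\ref{intro-1}) can only decrease when a junction is added or strengthened, and in (\ref{intro-2}) it is a \emph{large} resistance that protects spiking. The estimates hold at fixed small noise for networks of any size. They require neither a gradient structure nor proximity to a bifurcation.

Earlier work on escape in synchronized networks finds exponents proportional to $n$. Besides \cite{MZ, MZ2}, this includes the rigorous results for rings of bistable gradient systems \cite{BFG07}, with estimates uniform in $n$ in \cite{BBM10}. The formal reductions of Ishii and Kori \cite{IK24, IK26} for scalar units predict that at strong coupling the escape time increases with $g$ and saturates, with an effective noise variance of order $1/n$ on regular graphs. Escape in small networks of bistable oscillators is analyzed in \cite{CTA18}, and the stability of synchronous limit cycles under noise in \cite{M10}. In simulations of $\beta$-cell clusters, the burst period has been seen to peak at intermediate coupling \cite{SR91}. That observation concerns cells whose noise-free model already bursts, rather than a rare event. We know of no earlier lifetime estimate of the form (\ref{intro-1}) or (\ref{intro-2}).

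Our proofs combine two known ideas. The first is Nagaev's principle that a large deviation of a sum of stretched exponential variables is produced by a single summand \cite{Nag69}. We use the truncation argument that goes with it. For time averages of powers of an Ornstein--Uhlenbeck process, the resulting anomalous exponents were found by Nickelsen and Touchette \cite{NT18}. The second idea is pinning control, in which feedback at a few nodes steers a network, with an efficiency measured by the grounded Laplacian \cite{CLL07, LXLCZ}. In our problem, the noise selects both the pinned nodes and their gains, and the graph dictates how many large summands are needed. The main task is to show that no other fluctuation is substantially cheaper.

The paper is organized as follows. Section~\ref{model} describes the model and relates the pinning number $\pin$ to the effective resistance. Section~\ref{lifetime} states the lifetime estimates and derives them from two lemmas, which are proved in Sections~\ref{termination} and~\ref{persistence}. Section~\ref{silent} treats the silent state. Section~\ref{discuss} discusses the scope of the results.

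\section{The model}\label{model}

\subsection{The single cell}\label{cell}

The state of a cell is $x=(v,w,y)$, where $v$ is the voltage measured from the potassium reversal potential, $w$ is the potassium gate, and $y$ is the calcium concentration. Without noise, $\dot x=F(x)$ is given by
\be\label{ode}
\dot v=f(v)-(\kappa(w)+\rho(y))v,\qquad
\dot w=\beta(v)(w_\infty(v)-w),\qquad
\dot y=\epsilon(y_\infty(v)-y),
\ee
where $\epsilon>0$ and
\[
\kappa(w)=g_K\min\{|w|^p,K\},\qquad g_K>0,\quad p\ge2,\quad 2^p\le K\le\infty .
\]
The principal case is $p=4$ and $K=\infty$. Finite values of $K$ model saturation of the conductance. We make the following assumptions.
\begin{description}
\item[(H1)] $f$ is globally Lipschitz, and $vf(v)\le f_0-f_1v^2$ for some $f_0,f_1>0$.
\item[(H2)] $\beta,w_\infty,y_\infty$, and $\rho$ are bounded and globally Lipschitz, with $0<\beta_0\le\beta\le\beta_1$, $0\le w_\infty\le1$, and $\rho\ge0$.
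\item[(H3)] System (\ref{ode}) has a compact, invariant, asymptotically stable set $\cA$ with $v_{\min}:=\min_{\cA}v>0$.
\end{description}
In Scenario~B, $\cA$ is the limit cycle of periodic spiking. Appendix~A relates these assumptions to the $\beta$-cell model used in \cite{MZ}. The set
\[
\Omega=\{(v,w,y):\ 0\le w\le1,\ |y|\le\sup|y_\infty|\}
\]
is positively invariant and contains $\cA$. Near $\Omega$, the vector field does not depend on $K$.

\subsection{The coupled system}\label{network}

Let $\cG$ be a connected undirected graph on $[n]=\{1,\dots,n\}$, $n\ge2$, with conductances $a_{ij}=a_{ji}\ge0$ and Laplacian $(Lu)_i=\sum_ja_{ij}(u_i-u_j)$. The network is governed by
\begin{align}
dv_i&=\big[f(v_i)-(\kappa(w_i)+\rho(y_i))v_i-g(Lv)_i\big]dt+\theta\sigma\,dW_i,\label{net-v}\\
dw_i&=\beta(v_i)(w_\infty(v_i)-w_i)\,dt+\sigma\,dB_i,\label{net-w}\\
dy_i&=\epsilon(y_\infty(v_i)-y_i)\,dt,\qquad i\in[n].\label{net-y}
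\end{align}
Here, $W_i$ and $B_i$ are independent standard Brownian motions, $g>0$, $0<\sigma\le1/2$, and $\theta\ge0$ is fixed.

For $u,z\in\R^n$, we write
\[
\langle u,z\rangle=\frac1n\sum_iu_iz_i,\qquad \|u\|^2=\langle u,u\rangle,\qquad \bar u=\langle u,1\rangle,
\]
\[
\cE(u,z)=\langle u,Lz\rangle=\frac1{2n}\sum_{i,j}a_{ij}(u_i-u_j)(z_i-z_j),\qquad \cE(u)=\cE(u,u).
\]
Functions act on vectors coordinatewise, and scalars are identified with constant vectors. Set $f_2=2f_0+\theta^2$. By It\^o's formula,
\be\label{energy}
d\|v\|^2\le\big(f_2-2f_1\|v\|^2-2Q\big)dt+dN,\qquad Q=g\cE(v)+\langle\kappa(w),v^2\rangle\ge0,
\ee
where $dN=2\theta\sigma\langle v,dW\rangle$ has quadratic variation $d[N]=4\theta^2\sigma^2n^{-1}\|v\|^2dt$. Together with (H2), this rules out explosion. Localization and Fatou's lemma give
\be\label{moment}
\E\|v(t)\|^2\le e^{-2f_1t}\|v(0)\|^2+(1-e^{-2f_1t})\frac{f_2}{2f_1}.
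\ee

\subsection{The graph and its pinning number}\label{graph}

Let $0=\lambda_1(L)<\lambda_2(L)\le\dots\le\lambda_n(L)$ be the eigenvalues of $L$, and let $L^+$ be its pseudoinverse. The algebraic connectivity \cite{Fie73} and the total effective resistance \cite{KR93} are
\[
\fa=\lambda_2(L),\qquad \cR=n\sum_{j\ge2}\lambda_j(L)^{-1}=n\,\mathrm{Tr}\,L^+ .
\]
They satisfy $n\le\fa\cR\le n^2$, and
\be\label{poincare}
\fa\|u-\bar u\|^2\le\cE(u).
\ee
We measure the homogeneity of $\cG$ by the ratio of the smallest diagonal entry of $L^+$ to the average one:
\[
\chi=n^2\cR^{-1}\min_iL^+_{ii}\in(0,1].
\]

For $S\subset[n]$, the grounded Laplacian $L^S$ is obtained by deleting the rows and columns indexed by $S$. Its lowest eigenvalue is
\[
\lambda_1(L^S)=\min\{\cE(u):\ \|u\|=1,\ u=0\mbox{ on }S\},
\]
with the convention $\lambda_1(L^{[n]})=\infty$. The \emph{pinning number} at level $\lambda>0$ is
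\be\label{def-pin}
\pin(\lambda)=\min\{|S|:\ \lambda_1(L^S)\ge\lambda\}\in[n].
\ee
It is nondecreasing in $\lambda$ and nonincreasing in every $a_{ij}$.

The next lemma collects what we need about grounding. Its proof uses standard capacity arguments, similar to those for the crushed ice problem \cite{RT75}.

\begin{lem}\label{lem-graph}
\begin{enumerate}
\item[(a)] For every nonempty $S\subset[n]$, there is a probability vector $(\mu_i)_{i\in S}$ such that
\be\label{graph-a}
\|u\|^2\le\frac{2\,\cE(u)}{\lambda_1(L^S)}+2\sum_{i\in S}\mu_iu_i^2,\qquad u\in\R^n.
\ee
\item[(b)] For every $m\in[n]$, there is a set $S$ of size $m$ such that
\be\label{graph-b}
\|u\|^2\le\Big(\frac1\fa+\frac{2\cR}{nm}\Big)\cE(u)+\frac2m\sum_{i\in S}u_i^2,\qquad u\in\R^n.
\ee
\item[(c)] For $0<\lambda\le\fa/2$,
\be\label{graph-c}
\frac{\chi\lambda\cR}{4n}\le\pin(\lambda)\le1+\frac{4\lambda\cR}{n}.
\ee
\end{enumerate}
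\end{lem}

\begin{proof}
(a) Let $Hu$ be the vector that equals $u$ on $S$ and satisfies $(LHu)_j=0$ for $j\notin S$. By the maximum principle, $(Hu)_j=\sum_{i\in S}H_{ji}u_i$, where $H_{ji}\ge0$ and $\sum_iH_{ji}=1$. Put $\mu_i=n^{-1}\sum_jH_{ji}$. Jensen's inequality gives $\|Hu\|^2\le\sum_{i\in S}\mu_iu_i^2$. Since $u-Hu$ vanishes on $S$ and $\cE(u-Hu,Hu)=0$, we also have $\|u-Hu\|^2\le\cE(u)/\lambda_1(L^S)$. These two bounds imply (\ref{graph-a}).

(b) Choose $S$ uniformly among the sets of size $m$, and let $\mu\in\R^n$ be the uniform probability vector on $S$. The off-diagonal entries of $L^+$ have a negative sum, so the expectation of $\mu^\t L^+\mu$ is at most $\mathrm{Tr}\,L^+/(nm)=\cR/(n^2m)$. Fix a set $S$ for which $\mu^\t L^+\mu$ does not exceed this value. By the Cauchy--Schwarz inequality,
\[
(\bar u-\mu^\t u)^2\le(\mu^\t L^+\mu)(u^\t Lu)\le\frac{\cR}{nm}\cE(u).
\]
Now use $\|u\|^2=\|u-\bar u\|^2+\bar u^2$, inequality (\ref{poincare}), and $(\mu^\t u)^2\le m^{-1}\sum_{i\in S}u_i^2$.

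(c) The upper bound follows from (b) with $m=\lceil4\lambda\cR/n\rceil$, and is trivial if this number exceeds $n$. For the lower bound, let $\lambda_1(L^S)\ge\lambda$ and $\Gamma=(L+\lambda I)^{-1}$. Let $u^{(i)}$ be the $i$th column of $\Gamma$ divided by $\Gamma_{ii}$, and set $u=\min\{1,\max_{i\in S}|u^{(i)}|\}$. Then $u=1$ on $S$, and
\[
u_j^2\le\sum_{i\in S}(u^{(i)}_j)^2,\qquad (u_j-u_l)^2\le\sum_{i\in S}(u^{(i)}_j-u^{(i)}_l)^2 .
\]
Hence $u^\t(L+\lambda I)u\le\sum_{i\in S}\Gamma_{ii}^{-1}$. On the other hand, $1-u$ vanishes on $S$, so
\[
u^\t(L+\lambda I)u\ge\lambda\sum_j\big((1-u_j)^2+u_j^2\big)\ge\lambda n/2 .
\]
Since $\lambda\le\fa$, we have $\Gamma_{ii}\ge L^+_{ii}/2\ge\chi\cR/(2n^2)$. Thus $|S|\ge\chi\lambda\cR/(4n)$.
\end{proof}

\subsection{Examples}\label{examples}

\begin{ex}\label{ex-torus}
Vertex-transitive graphs have $\chi=1$. For the nearest neighbor tori with $n$ vertices and equal sides in dimensions $d=1,2,3$, the explicit spectrum gives $\fa\asymp n^{-2/d}$ and $\cR\asymp n^3$, $n^2\ln n$, $n^2$, respectively. For the path, $\fa\le\pi^2/n^2$ and $\cR=(n^3-n)/6$.
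\end{ex}

\begin{ex}\label{ex-expander}
By expanders of bounded degree we mean graphs with $\max_iL_{ii}\le d$ and $\fa\ge\fa_0$, for fixed $d,\fa_0>0$. Random $4$-regular graphs belong to such a class with probability tending to one \cite{Fri08}. The Cauchy--Schwarz inequality gives $(1-1/n)^2\le L_{ii}L^+_{ii}$, so $1/(4d)\le L^+_{ii}\le1/\fa_0$. Therefore $\cR\asymp n^2$ and $\chi\ge\fa_0/(4d)$.
\end{ex}

\section{The lifetime of synchronous spiking}\label{lifetime}

\subsection{The exit problem}\label{exit}

Assume (H1)--(H3), and start all cells at the same point of $\cA$. Let $\bar x=(\bar v,\bar w,\bar y)$ be the average state of the network. Fix $0<r<v_{\min}/2$ and define
\be\label{times}
\tout=\inf\{t\ge0:\ \dist(\bar x(t),\cA)\ge r\},\qquad
\toff=\inf\{t\ge0:\ \|v(t)\|\le r\}.
\ee
At time $\tout$, the network first departs visibly from the spiking state. At time $\toff\ge\tout$, it has been hyperpolarized almost to the potassium reversal potential. We let $\tau$ be \emph{any} random time with $\tout\le\tau\le\toff$. One example is the first time $\bar v$ falls to a given threshold in $[r,v_{\min}-r]$. The quantity to be estimated is the \emph{lifetime exponent}
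\[
\cV=\sigma^2\ln\E\tau .
\]

Throughout, $c$, $C$, and $\sigma_0$ denote positive constants. They may depend on $f,\beta,w_\infty,y_\infty,\rho$, on $g_K,p,\epsilon,\theta$, and on $\cA$ and $r$. They do not depend on $n$, $\cG$, $g$, $K$, or $\sigma$. For real $k\ge1$, put
\be\label{def-Pi}
\Pi(k)=n^{2/p}k^{1-2/p}.
\ee
This is the order of the cost of supplying a total conductance of order $n$ from $k$ cells. Each of their gates must reach a level of order $(n/k)^{1/p}$, and a Gaussian excursion costs the square of its height.

\subsection{The role of the network}\label{main}

\begin{thm}\label{thm-pin}
In the setting of \S\ref{exit}, let $K=\infty$. There are $c,C,\sigma_0$ such that, for every network with $g\fa\ge C$ and every $0<\sigma\le\sigma_0$,
\be\label{main-pin}
c\,\Pi\big(\pin(c/g)\big)\le\cV\le C\,\Pi\big(\pin(C/g)\big).
\ee
\end{thm}

\begin{rem}
For $p=2$, the theorem gives $\cV\asymp n$ on all graphs. For $p=4$, it gives (\ref{intro-1}). In \cite{MZ}, the $n$-fold gain for the silent state is derived under a condition of the form $g\lambda_1(L^{\{1\}})\ge\mathrm{const}$. If this constant is large, then $\pin(C/g)=1$, and $g\fa\ge C$ by interlacing. So the same kind of condition that secures the full gain in Scenario~A reduces the exponent in Scenario~B to its smallest order, $n^{2/p}$.
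\end{rem}

The second theorem expresses the answer in spectral terms and allows for saturation.

\begin{thm}\label{thm-res}
In the setting of \S\ref{exit}, there are $c,C,\sigma_0$ such that, for $C\le K\le\infty$, every network with $g\fa\ge C$, and every $0<\sigma\le\sigma_0$,
\be\label{main-res}
c\,\Pi\Big(1+\frac{\chi\cR}{gn}+\frac nK\Big)\le\cV\le C\,\Pi\Big(1+\frac{\cR}{gn}+\frac nK\Big).
\ee
\end{thm}

\begin{cor}\label{cor}
Let $p=4$, and let the assumptions of Theorem~\ref{thm-res} hold.
\begin{enumerate}
\item[(a)] On vertex-transitive graphs, $\cV\asymp\sqrt{n+\cR/g+n^2/K}$.
\item[(b)] On expanders of bounded degree, $\cV\asymp n/\sqrt{\min\{g,n,K\}}$, with constants that also depend on $d$ and $\fa_0$.
\item[(c)] If $K=\infty$, $g\ge C$, and some cell is joined to every other cell with conductance at least $1$, then $\cV\asymp\sqrt n$.
\item[(d)] If $K=\infty$, then on the path $\cV\asymp\sqrt n$.
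\end{enumerate}
\end{cor}

\begin{rem}
Take $p=4$, $K=\infty$, and a large expander with a fixed admissible $g$. Its exponent is of order $n$. It drops to order $\sqrt n$ if $g$ is raised to $n$, or if one cell is connected to all the others. Both changes only add conductance, so this is an analog of Braess's paradox \cite{Bra68}. More generally, for graphs with $\chi$ bounded below, the largest exponent in the range $g\fa\ge C$ is of order $\sqrt{\fa\cR}$. This order is attained at the \emph{weakest} admissible coupling:
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
graph & weakest admissible $g$ & $\cV$ at that $g$ & $\cV$ as $g\to\infty$\\
\hline
path or ring & $n^2$ & $n^{1/2}$ & $n^{1/2}$\\
two-dimensional torus & $n$ & $(n\ln n)^{1/2}$ & $n^{1/2}$\\
three-dimensional torus & $n^{2/3}$ & $n^{2/3}$ & $n^{1/2}$\\
expander of bounded degree & $1$ & $n$ & $n^{1/2}$\\
\hline
\end{tabular}
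\end{center}
All entries are orders of magnitude.
\end{rem}

The theorems rest on two lemmas. The first says that any set of cells able to clamp the network will do so within the time suggested by (\ref{def-Pi}).

\begin{lem}\label{lem-upper}
Assume (H1) and (H2), and let $r>0$ be arbitrary. There are constants $\Lambda,C>0$ with the following property. Suppose that a nonempty set $S\subset[n]$ and numbers $0\le q_i\le g_KK$, $i\in S$, satisfy
\be\label{clamp}
\sum_{i\in S}q_i\le2\Lambda n\qquad\mbox{and}\qquad
\Lambda\|u\|^2\le g\cE(u)+\frac1n\sum_{i\in S}q_iu_i^2\quad\mbox{for all }u\in\R^n.
\ee
Then, for every initial state and every $0<\sigma\le1/2$,
\be\label{upper}
\E\toff\le\|v(0)\|^2+\exp\{C\,\Pi(|S|)\sigma^{-2}\}.
\ee
\end{lem}

The second says that no other way of leaving $\cA$ has an exponent of smaller order.

\begin{lem}\label{lem-lower}
In the setting of \S\ref{exit}, there are constants $\eta\in(0,1/2]$ and $c,\sigma_0>0$ with the following property. Let $g\fa\ge\eta^{-2}$, $0<\sigma\le\sigma_0$, and
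\be\label{def-k}
k=\max\{\pin(\eta^2/g),\,n/K\}.
\ee
Then, for all $t\ge0$,
\be\label{lower}
\P\{\tout\le t\}\le5(1+t)\exp\{-c\,\Pi(k)\sigma^{-2}\}.
\ee
\end{lem}

\begin{proof}[Proof of Theorems~\ref{thm-pin} and~\ref{thm-res} and of Corollary~\ref{cor}]\leavevmode
\begin{enumerate}
\item Choose $t$ so that the right side of (\ref{lower}) equals $1/2$. This is possible for small $\sigma_0$, because $\Pi(k)\ge1$. Then $\E\tau\ge t/2$, and, after decreasing $\sigma_0$, we get $\cV\ge c\,\Pi(k)/2$. This is the lower bound in (\ref{main-pin}). Since $\eta^2/g\le\fa/2$, Lemma~\ref{lem-graph}(c) gives
\[
k\ge\max\Big\{1,\ \frac{\eta^2\chi\cR}{4gn},\ \frac nK\Big\},
\]
which yields the lower bound in (\ref{main-res}).

\item Let $K=\infty$. Take $S$ with $|S|=\pin(2\Lambda/g)$ and $g\lambda_1(L^S)\ge2\Lambda$. By (\ref{graph-a}), the numbers $q_i=2\Lambda n\mu_i$ satisfy (\ref{clamp}). Hence, for every initial state,
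\be\label{upper-pin}
\E\toff\le\|v(0)\|^2+\exp\{C\,\Pi(\pin(2\Lambda/g))\sigma^{-2}\}.
\ee
As $\cA$ is bounded, the upper bound in (\ref{main-pin}) follows.

\item Let $g\fa\ge8\Lambda$ and $g_KK\ge4\Lambda$, and set
\[
m=\Big\lceil\frac{4\Lambda\cR}{gn}+\frac{2\Lambda n}{g_KK}\Big\rceil .
\]
Since $\cR\le n^2/\fa$, we have $m\le n$. Take $S$ from Lemma~\ref{lem-graph}(b) and $q_i=2\Lambda n/m\le g_KK$. Then (\ref{clamp}) follows from (\ref{graph-b}), because $\Lambda/\fa+2\Lambda\cR/(nm)\le g$. Lemma~\ref{lem-upper} now gives the upper bound in (\ref{main-res}).

\item Parts (a) and (b) of the corollary follow from (\ref{main-res}) and \S\ref{examples}. In (c), grounding the hub gives $\lambda_1(L^S)\ge1$, so both pinning numbers in (\ref{main-pin}) equal $1$. On the path, $\fa\cR\le\pi^2n/6$, so $\cR/(gn)$ is bounded, and (d) follows from (\ref{main-res}).\qedhere
\end{enumerate}
\end{proof}

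\section{The mechanism of termination}\label{termination}

In this section, we construct a fluctuation that ends the spiking. The gates of the cells in $S$ are held open for one unit of time. Nothing unusual is required of the other gates or of the voltage noise.

\begin{proof}[Proof of Lemma~\ref{lem-upper}]
Put $R=(f_2+1)/(2f_1)$, and choose $\Lambda$ so large that
\be\label{choose-Lambda}
Re^{-2\Lambda}+\frac{f_2}{2\Lambda}\le\frac{r^2}2 .
\ee
\begin{enumerate}
\item Let $b_i=\max\{2,(q_i/g_K)^{1/p}\}$ for $i\in S$. Then $\kappa(w)\ge q_i$ whenever $|w|\ge b_i$. By H\"older's inequality and $|S|\le\Pi(|S|)$,
\be\label{cost}
\sum_{i\in S}b_i^2\le4|S|+|S|^{1-2/p}(2\Lambda n/g_K)^{2/p}\le C\,\Pi(|S|).
\ee

\item Choose signs $s_i=\pm1$ with $s_iw_i(0)\ge0$. Set $M=\beta_1+2e^{\beta_1}$ and
\[
e_i(t)=s_i\sigma B_i(t)-Mb_it,\qquad
G=\{|e_i(t)|\le1\mbox{ for all }t\in[0,2]\mbox{ and }i\in S\}.
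\]
The function $u_i=s_iw_i-e_i$ is continuously differentiable, and $u_i(0)\ge0$. On $G$, for $t\le2$,
\[
\dot u_i=\beta(v_i)\big(s_iw_\infty(v_i)-u_i-e_i\big)+Mb_i\ge-\beta(v_i)u_i+2e^{\beta_1}b_i ,
\]
where we used $b_i\ge2$. For $t\in[1,2]$, it follows that
\[
u_i(t)\ge2e^{\beta_1}b_i\int_{t-1}^te^{-\beta_1(t-s)}ds\ge2b_i ,
\]
and so $|w_i(t)|\ge b_i$. This holds whatever the voltages do. By (\ref{clamp}),
\be\label{coercive}
Q(t)\ge\Lambda\|v(t)\|^2\quad\mbox{for }t\in[1,2],\ \mbox{on }G.
\ee

\item The Cameron--Martin formula, Jensen's inequality, and the symmetry of Brownian motion give
\[
\P\Big\{\sup_{t\le2}|e_i(t)|\le1\Big\}\ge e^{-M^2b_i^2/\sigma^2}\,\P\Big\{\sup_{t\le2}\sigma|B_i(t)|\le1\Big\}\ge\tfrac12e^{-M^2b_i^2/\sigma^2}.
\]
The last step uses Kolmogorov's inequality and $\sigma\le1/2$. By independence and (\ref{cost}),
\[
\tfrac12\P(G)\ge\pi_0:=\exp\{-C\,\Pi(|S|)\sigma^{-2}\}.
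\]

\item Suppose that $\|v(0)\|^2\le R$. The event $G$ depends only on $B$, and $W$ remains a Brownian motion when the whole path of $B$ is added to the initial $\sigma$-algebra. Hence (\ref{energy}) and (\ref{moment}) hold conditionally on $G$. In particular, $\E[\,\|v(1)\|^2\mid G]\le R$. By (\ref{energy}), (\ref{coercive}), and (\ref{choose-Lambda}),
\[
\E[\,\|v(2)\|^2\mid G]\le Re^{-2\Lambda}+\frac{f_2}{2\Lambda}\le\frac{r^2}2 .
\]
Markov's inequality yields $\P\{\toff\le2\}\ge\pi_0$. This bound is uniform over all initial states with $\|v(0)\|^2\le R$.

\item When $\|v\|^2>R$, the drift in (\ref{energy}) is at most $-1$. The expected time to reach $\{\|v\|^2\le R\}$ is therefore at most $\|v(0)\|^2$. After this time, divide the trajectory into cycles. Each cycle consists of a trial of length $2$, followed by a wait until $\|v\|^2\le R$. Given the past, a cycle has expected length at most $2+R$, by (\ref{moment}), and its trial reaches $\{\|v\|\le r\}$ with probability at least $\pi_0$. By the strong Markov property,
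\[
\E\toff\le\|v(0)\|^2+(2+R)\sum_{j\ge0}(1-\pi_0)^j=\|v(0)\|^2+\frac{2+R}{\pi_0}.
\]
Increasing $C$ gives (\ref{upper}).\qedhere
\end{enumerate}
\end{proof}

\section{Denoising of the spiking state}\label{persistence}

We turn to the lower bound. The usual approach is to average (\ref{net-v}) over the network and treat the noise as a small perturbation. This is not enough here. On the time scales in question, individual gates can reach values so large that they dominate the average conductance. Instead, we average against a random weight that vanishes at these exceptional cells. If they are too few to pin the graph, the weight can be chosen close to $1$ and with small Dirichlet energy.

\begin{proof}[Proof of Lemma~\ref{lem-lower}]
Asymptotic stability of a compact set is uniform. Thus there are $r_1\in(0,r/2]$ and $T\ge1$ such that every solution of (\ref{ode}) in $\Omega$ with $\dist(x(0),\cA)\le r_1$ satisfies
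\be\label{stable}
\sup_{t\ge0}\dist(x(t),\cA)\le r/2,\qquad \dist(x(T),\cA)\le r_1/2 .
\ee
Let $t_m=mT$ and $I_m=[t_m,t_{m+1}]$ for $m\ge0$. The number $\eta$ will be fixed in the last step. In this proof, the constants $C$ and $D$ depend on neither $\eta$ nor $m$, while $c$ and $\sigma_0$ may depend on $\eta$. Set $A=(n/k)^{1/p}$, so that
\be\label{A}
1\le A^p\le K,\qquad kA^2=nA^{2-p}=\Pi(k)\le n .
\ee

\begin{enumerate}
\item \emph{Independent bounds for the gates.} For fixed $i$ and $t$, let $\Phi(s)=\exp\{-\int_s^t\beta(v_i(s'))\,ds'\}$. Variation of constants in (\ref{net-w}) gives
\[
w_i(t)=\Phi(0)w_i(0)+\int_0^t\Phi'(s)w_\infty(v_i(s))\,ds+\xi_i(t),\qquad \xi_i(t)=\sigma\int_0^t\Phi\,dB_i .
\]
Since $\Phi$ is continuously differentiable, the last integral is defined pathwise. The first two terms form a convex combination of numbers in $[0,1]$.

Let $\omega_{ij}=\sup_{s\in I_j}|B_i(s)-B_i(t_j)|$. As $\Phi$ is positive and increasing, integration by parts gives $|\int_{t_j}^s\Phi\,dB_i|\le2\Phi(s)\omega_{ij}$ for $s\in I_j$, $s\le t$. Hence, for $t\in I_m$,
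\be\label{dominate}
|\xi_i(t)|\le z_i,\qquad |w_i(t)|\le1+z_i,
\ee
where
\[
z_i=\sigma Z_{im},\qquad Z_{im}=2\omega_{im}+2\sum_{j<m}e^{-\beta_0T(m-j-1)}\omega_{ij}.
\]
For each $m$, the variables $Z_{im}$, $i\in[n]$, are independent. The $\omega_{ij}$ have a common law with Gaussian tails, and the sum of their coefficients is bounded uniformly in $m$. By Jensen's inequality, there is $c_0>0$, depending only on $T$ and $\beta_0$, such that
\be\label{subgauss}
\E\exp\{c_0Z_{im}^2\}\le2 .
\ee

\item \emph{Good intervals.} The exceptional set for $I_m$ is $S=\{i:\ z_i>A\}$ if $A^p<K$, and $S=\emptyset$ if $A^p=K$. We call $I_m$ good if
\begin{align}
&\int_{t_m}^te^{f_1(s-t_m)}dN\le1+f_1\int_{t_m}^te^{f_1(s-t_m)}\|v\|^2ds\quad\mbox{for all }t\in I_m,\label{G1}\\
&\|z\|\le\eta,\qquad \theta\sigma\sup_{t\in I_m}\|W(t)-W(t_m)\|\le\eta,\label{G2}\\
&\frac1n\sum_i\min\{z_i,A\}^p\le\eta^2,\label{G3}\\
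&|S|<\pin(\eta^2/g).\label{G4}
\end{align}
We claim that, for $\sigma\le\sigma_0$, each of these five conditions fails with probability at most $\exp\{-c\,\Pi(k)\sigma^{-2}\}$.

Let $N_m$ be the local martingale on the left of (\ref{G1}), and let $\alpha=f_1e^{-f_1T}n/(2(1+\theta^2)\sigma^2)$. If (\ref{G1}) fails, then $N_m-\frac\alpha2[N_m]$ exceeds $1$. By the exponential martingale inequality, this has probability at most $e^{-\alpha}$.

By (\ref{subgauss}), $\P\{\|z\|>\eta\}\le2^n\exp\{-c_0\eta^2n\sigma^{-2}\}$. The second condition in (\ref{G2}) is treated in the same way, using the independent variables $\sup_{t\in I_m}|W_i(t)-W_i(t_m)|$. Since $\Pi(k)\le n$, the claim holds for (\ref{G1}) and (\ref{G2}).

For (\ref{G3}), put $X_i=\min\{z_i,A\}^p$ and $\nu=c_0A^{2-p}/(2\sigma^2)$. Then $\nu X_i\le c_0Z_{im}^2/2$. From $e^s\le1+se^s$ and (\ref{subgauss}),
\[
\E e^{\nu X_i}\le1+\nu\sigma^p\,\E\big[Z_{im}^pe^{c_0Z_{im}^2/2}\big]\le e^{C\nu\sigma^p}.
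\]
Thus (\ref{G3}) fails with probability at most $\exp\{-\nu n(\eta^2-C\sigma^p)\}$. This suffices, because $\nu n=c_0\Pi(k)/(2\sigma^2)$ by (\ref{A}).

Condition (\ref{G4}) is automatic if $A^p=K$. Otherwise $k=\pin(\eta^2/g)$, and
\[
\P\{|S|\ge k\}\le\binom nk\big(2e^{-c_0A^2/\sigma^2}\big)^k\le\big(2eA^pe^{-c_0A^2/\sigma^2}\big)^k\le e^{-c_0kA^2/(2\sigma^2)} .
\]
The last inequality holds for small $\sigma$, uniformly in $A\ge1$. In view of (\ref{A}), the claim is proved.

The rest of the argument is pathwise. We assume that $I_0,\dots,I_m$ are good.

\item \emph{Energy.} Multiply (\ref{energy}) by $e^{f_1(t-t_j)}$, integrate, and use (\ref{G1}). For $j\le m$ and $t\in I_j$, this gives
\[
e^{f_1(t-t_j)}\|v(t)\|^2+2\int_{t_j}^tQ\,ds\le\|v(t_j)\|^2+1+\frac{f_2}{f_1}e^{f_1(t-t_j)} .
\]
In particular, $\|v(t_{j+1})\|^2\le e^{-f_1T}\|v(t_j)\|^2+1+f_2/f_1$, so the numbers $\|v(t_j)\|$ are bounded uniformly in $j$. Consequently, for some constant $D$ and all $j\le m$,
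\be\label{D}
\sup_{I_j}\|v\|^2\le D,\qquad \int_{I_j}Q\,ds\le D,\qquad \int_{I_j}\|v-\bar v\|^2ds\le D\eta^2 .
\ee
The third bound follows from the second, (\ref{poincare}), and $g\fa\ge\eta^{-2}$.

\item \emph{The uncoupled variables.} Let $\hat w$ and $\hat y$ solve the last two equations of (\ref{ode}) with $v$ replaced by $\bar v(t)$, starting from the common initial state. Then $\hat x=(\bar v,\hat w,\hat y)$ stays in $\Omega$. By (H2),
\[
d(w_i-\hat w)=\big[-\beta(v_i)(w_i-\hat w)+\Delta_i\big]dt+\sigma\,dB_i,\qquad |\Delta_i|\le C|v_i-\bar v| .
\]
Together with the similar equation for $y_i-\hat y$, this gives
\[
|w_i-\hat w|(t)+|y_i-\hat y|(t)\le|\xi_i(t)|+C\int_0^te^{-\min\{\beta_0,\epsilon\}(t-s)}|v_i-\bar v|\,ds .
\]
Take norms and split the integral into the intervals $I_j$. By (\ref{dominate}), (\ref{G2}), and (\ref{D}),
\be\label{gates-close}
\|w-\hat w\|+\|y-\hat y\|\le C\eta\quad\mbox{on }I_m .
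\ee

\item \emph{The weight.} By (\ref{G4}) and (\ref{def-pin}), $g\lambda_1(L^S)<\eta^2$. So there is a vector $\phi$ that vanishes on $S$, with $\|\phi\|=1$ and $g\cE(\phi)\le\eta^2$. Replacing $\phi$ by $|\phi|$, we may assume that $\phi\ge0$. By (\ref{poincare}) and $g\fa\ge1$,
\[
\|\phi-1\|^2=2(1-\bar\phi)\le2(1-\bar\phi^2)\le2\eta^2 .
\]
The truncation $\psi=\min\{\phi,1\}$ therefore satisfies
\be\label{psi}
0\le\psi\le1,\qquad \psi=0\mbox{ on }S,\qquad \|\psi-1\|\le2\eta,\qquad g\cE(\psi)\le\eta^2 .
\ee

Split the conductance as $\kappa(w_i)=\kappa_0(w_i)+\zeta_i$, where $\kappa_0(w)=g_K\min\{|w|,2\}^p$. Then $0\le\zeta_i\le\kappa(w_i)$. On $I_m$, (\ref{dominate}) shows that $\zeta_i=0$ if $z_i\le1$, and that $\zeta_i\le g_K\min\{(2z_i)^p,K\}$ otherwise. In both cases of the definition of $S$, it follows that $\zeta_i\le2^pg_K\min\{z_i,A\}^p$ for $i\notin S$. By (\ref{G3}),
\be\label{zeta}
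\langle\psi^2,\zeta\rangle\le2^pg_K\eta^2\quad\mbox{on }I_m .
\ee

\item \emph{The equation for the mean voltage.} Let $h(v,w,y)=f(v)-(\kappa_0(w)+\rho(y))v$. On $\Omega$, this is the first component of $F$. Integrate (\ref{net-v}) from $t_m$ to $t\in I_m$ and pair the result with $\psi$:
\be\label{tested}
\begin{split}
\langle\psi,v(t)-v(t_m)\rangle={}&\int_{t_m}^t\big[\langle\psi,h(v,w,y)\rangle-\langle\psi,\zeta v\rangle-g\cE(\psi,v)\big]ds\\
&+\theta\sigma\langle\psi,W(t)-W(t_m)\rangle .
\end{split}
\ee
This is a pathwise identity, so it does not matter that $\psi$ depends on the noise over all of $I_m$. The last term is at most $\eta$ in absolute value, by (\ref{G2}). The Cauchy--Schwarz inequality and (\ref{D}), (\ref{psi}), (\ref{zeta}) give
\[
|\langle\psi,v\rangle-\bar v|\le C\eta,\qquad |g\cE(\psi,v)|\le\eta\sqrt Q,
\]
\[
|\langle\psi,\zeta v\rangle|\le\langle\psi^2,\zeta\rangle^{1/2}\langle\kappa(w),v^2\rangle^{1/2}\le C\eta\sqrt Q .
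\]
Since $f$ is Lipschitz, and $\kappa_0$ and $\rho$ are bounded and Lipschitz,
\[
|h(v_i,w_i,y_i)-h(\hat x)|\le C|v_i-\bar v|+C|\bar v|\big(|w_i-\hat w|+|y_i-\hat y|\big).
\]
Using $|\bar v|\le\sqrt D$, (\ref{gates-close}), and (\ref{psi}), we obtain
\[
|\langle\psi,h(v,w,y)\rangle-h(\hat x)|\le C\|v-\bar v\|+C\eta .
\]
Insert these estimates in (\ref{tested}) and use (\ref{D}) to integrate them. The equations for $\hat w$ and $\hat y$ hold exactly, so
\be\label{approx}
\Big|\hat x(t)-\hat x(t_m)-\int_{t_m}^tF(\hat x)\,ds\Big|\le C\eta,\qquad t\in I_m .
\ee

\item \emph{Induction.} Suppose that $\dist(\hat x(t_m),\cA)\le r_1$, as is true for $m=0$. Let $x$ solve (\ref{ode}) with $x(t_m)=\hat x(t_m)$. By (\ref{stable}) and (\ref{D}), both $x$ and $\hat x$ remain during $I_m$ in a fixed compact subset of $\Omega$, on which $F$ is Lipschitz. Gronwall's inequality, (\ref{approx}), and (\ref{gates-close}) yield
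\[
|\hat x-x|+|\bar x-\hat x|\le C\eta\quad\mbox{on }I_m .
\]
Now fix $\eta\in(0,1/2]$ so that $C\eta\le r_1/2$. By (\ref{stable}), $\dist(\hat x(t_{m+1}),\cA)\le r_1$, and $\dist(\bar x,\cA)\le3r/4$ on $I_m$.

By induction, $\tout>t_{m+1}$ whenever $I_0,\dots,I_m$ are good. At most $1+t$ intervals are needed to cover $[0,t]$. The estimates of Step~2 and the union bound give (\ref{lower}).\qedhere
\end{enumerate}
\end{proof}

\section{The silent state}\label{silent}

An open potassium gate pulls the voltage down. It can end spiking, but it cannot directly end silence. To compare the two states, we freeze calcium at a common value, as is done for Scenario~A in \cite{MZ}, and make the following assumption.
\begin{description}
\item[(R)] $\rho\equiv\rho_0$ is constant, and $f(v_*)<\rho_0v_*$ for some $v_*>0$.
\end{description}
In words, a noise-free cell below $v_*$ stays there even if the noisy current is blocked. We measure the distance of the network from silence by $U=\|(v-v_*)_+\|$.

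\begin{thm}\label{thm-silent}
Assume (H1), (H2), and (R). For every sufficiently small $\delta>0$, there are $c,C,\sigma_0$, which may also depend on $\delta$ and $v_*$, such that the following holds for $g\fa\ge C$ and $0<\sigma\le\sigma_0$.
\begin{enumerate}
\item[(a)] From every initial state with $U(0)\le\delta/2$, and for all $t\ge0$,
\[
\P\Big\{\sup_{s\le t}U(s)\ge\delta\Big\}\le(1+t)e^{-cn/\sigma^2}.
\]
\item[(b)] If, in addition, $p>2$, $K=\infty$, and $n\ge C$, then from every initial state
\[
\limsup_{t\to\infty}\P\{U(t)\ge\delta\}\le e^{-cn/\sigma^2}.
\]
\end{enumerate}
\end{thm}

\begin{rem}
Part (b) makes no assumption on the relative stability of rest and spiking in an isolated cell. Even if the isolated cell spends nearly all of its time spiking, a large, strongly coupled network is nearly always silent.
\end{rem}

\begin{proof}\leavevmode
\begin{enumerate}
\item Let $\ell$ be the Lipschitz constant of $f$, and let $h_0=\rho_0v_*-f(v_*)>0$. Assume that $\delta\le h_0/(\ell+1)$ and $g\fa\ge\ell+1$. Put $\phi=(v-v_*)_+$ and $Y=U^2$. Where $\phi_i>0$,
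\[
f(v_i)-(\kappa(w_i)+\rho_0)v_i\le-h_0+\ell\phi_i .
\]
Moreover, $\cE(\phi,v)\ge\cE(\phi)\ge\fa(Y-\bar\phi^2)$. It\^o's formula applies to the function $(v_i-v_*)_+^2$, whose derivative is Lipschitz. With $\varsigma^2=(1+\theta^2)\sigma^2$, it bounds the drift of $Y$ by
\[
2\big[-h_0\bar\phi+\ell Y-(\ell+1)(Y-\bar\phi^2)\big]+\varsigma^2 .
\]
While $U\le\delta$, we have $0\le\bar\phi\le\delta$, and this expression is at most $\varsigma^2-2Y$. The quadratic variation of $Y$ grows at rate at most $4\varsigma^2Y/n$.

\item Let $\alpha=n/(2\varsigma^2)$. Until $U$ reaches $\delta$, the drift of $e^{\alpha Y}$ is at most
\[
\alpha e^{\alpha Y}(\varsigma^2-Y)\le\alpha\varsigma^2e^{\alpha\varsigma^2}\le e^n .
\]
By optional stopping, the probability in (a) is at most $e^{-\alpha\delta^2}(e^{\alpha\delta^2/4}+te^n)$. If $\varsigma^2\le\delta^2/8$, this does not exceed $(1+t)e^{-3\alpha\delta^2/4}$. This proves (a), with a constant that we denote by $c_1$.

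\item For (b), take $r=\delta/2$ in the definition of $\toff$, so that $U(\toff)\le\delta/2$. Estimate (\ref{upper-pin}) uses only (H1) and (H2). If $g\fa\ge4\Lambda$, then (\ref{graph-c}) and $\cR\le n^2/\fa$ give
\[
\Pi(\pin(2\Lambda/g))\le n\Big(\frac1n+\frac{8\Lambda}{g\fa}\Big)^{1-2/p}.
\]
Put $J=\exp\{c_1n/(4\sigma^2)\}$. Since $p>2$, for large $n$ and $g\fa$ we obtain $\E\toff\le\|v(0)\|^2+J$.

Restart the process at time $t-J^2$. If $U(t)\ge\delta$, then either the network does not reach $\{\|v\|\le\delta/2\}$ by time $t$, or it does and $U$ later reaches $\delta$. By (\ref{moment}), Markov's inequality, the strong Markov property, and (a),
\[
\limsup_{t\to\infty}\P\{U(t)\ge\delta\}\le\frac{f_2/(2f_1)+J}{J^2}+\frac{1+J^2}{J^4}.
\]
For small $\sigma_0$, this is at most $J^{-1/2}$.\qedhere
\end{enumerate}
\end{proof}

\section{Discussion}\label{discuss}

We have determined, up to constants, the exponent of the lifetime of synchronous spiking in terms of the pinning number of the network, for small additive gating noise and large $g\fa$. This supports the picture of Scenario~B in \cite{MZ} in one respect: for the quartic conductance, the exponent is at least of order $\sqrt n$ on every graph. In another respect, the two scenarios differ. Under (R), the exponent for the silent state is at least of order $n$ throughout the synchronized regime. For spiking, it can be as small as $\sqrt n$, and it has that order on every graph once the coupling is strong enough.

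The two spectral quantities of \cite{MZ} play different roles. Large $g\fa$ keeps the cells together. Large $\cR/g$ prevents a few of them from controlling the rest. The ratio $\cR/(gn)$, which governs the pinning number in (\ref{graph-c}), is also the one that governs the dispersion around the synchronization subspace in \cite[Section~4]{MZ}. On homogeneous graphs, tighter synchrony thus comes with a shorter lifetime. Expanders remain the best networks, because they synchronize while each cell is still only moderately attached to the others. They lose this advantage as the coupling grows.

The mechanism depends on how noise is modeled. Additive noise in a gating variable is used in \cite{MZ} and is a simple form of the subunit noise reviewed in \cite{GSB11}. It allows a gate to leave $[0,1]$, and our upper bound uses such excursions. Theorem~\ref{thm-res} shows what remains if the conductance can exceed its noise-free range only by a large factor $K$. On expanders of bounded degree with $p=4$, the exponent then decreases like $n/\sqrt g$ until $g$ is of order $\min\{K,n\}$. We make no claim for Markov models of whole channels, in which the current is linear in the open fraction. For large networks, the choice between these descriptions of channel noise deserves particular care.

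Our constants have not been optimized, and they depend on the cell, including $\epsilon$. The results therefore do not say whether the reversal is visible in networks as small as those simulated for Scenario~B in \cite{MZ}. They also do not assert exact monotonicity in $g$. The sharp constant in (\ref{intro-2}), and the lifetime near the synchronization threshold, remain open.

\appendix
\section*{Appendix A. The $\beta$-cell model}

Consider Chay's model \cite{Chay85} with the parameters of \cite[Appendix~A]{MZ}, and let $v$ be the membrane potential in mV plus $75$. It has the form (\ref{ode}) with $p=4$, $K=\infty$, $g_K=1700$, and
\[
f(v)=1800\,m_\infty^3h_\infty\,(175-v)+7(35-v),\qquad \rho(y)=\frac{12y}{1+y}.
\]
Here, $m_\infty$ and $h_\infty$ are the steady state gating functions of the inward current, $w_\infty$ and $1/\beta$ are the steady state and the time constant of the delayed rectifier, and $y_\infty$ is proportional to $m_\infty^3h_\infty(175-v)$.

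The product $m_\infty^3h_\infty$ and its derivative decay exponentially as $|v|\to\infty$, so (H1) holds. Assumption (H2) holds once $\beta$ is extended by constants outside $0\le v\le175$ and $\rho$ is set to zero for $y<0$. If $\theta=0$, the region $\{0\le v_i\le175,\ y_i\ge0,\ i\in[n]\}$ is invariant, and the modified values are never used. The existence of a stable limit cycle is the defining assumption of Scenario~B, and we take it as given. On this cycle $v_{\min}>0$, because $\dot v>0$ whenever $v\le0$.

For (R), take $v_*=27$, that is, $-48$ mV. There $m_\infty<0.0669$ and $h_\infty<0.525$, so $f(v_*)<98$. If calcium is frozen at $y\ge0.44$, then $\rho(y)v_*\ge99$, and (R) holds.

\end{document}
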